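# Convex and Monotone Stochastic Gradients for Spectral Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral-sum $\operatorname{tr}f(A)$ of a symmetric $d\times d$ matrix is convex whenever $f$ is convex, but the samples of its stochastic Chebyshev estimator need not be. We ask whether any estimator using $N$ matrix-vector products can keep its samples convex, or at least keep its sampled gradients monotone. For analytic $f$, each question has a dichotomy as its answer: the least negative curvature of the samples is either at most $de^{-\Omega(N)}$, or is $\Theta(d/N)$ for all $N$ up to a constant fraction of $d$. For convexity, the first case occurs exactly when $f$ is operator convex. For monotonicity, it occurs for a strictly larger class, which on positive definite matrices consists of those $f$ for which $f'(\sqrt x)$ is operator monotone. In that setting an unbiased estimator attaining the bound comes from a Lyapunov equation. For $\operatorname{tr}A^p$ with $p>1$, the two thresholds are $p=2$ and $p=3$. The lower bounds hold for all adaptive randomized algorithms with bounded normalized second moment.

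## 1 Introduction

Many problems in machine learning take the form

$$\min_A\ \Sigma_f(A)+g(A),\qquad \Sigma_f(A):=\operatorname{tr}f(A),\tag{1}$$

where $A$ ranges over a convex set of symmetric $d\times d$ matrices and $g$ is easy to differentiate. Gaussian likelihoods in precision form, entropy maximization and Schatten-norm regularization are convex examples. The exact gradient $f'(A)$ of the first term is expensive. Han, Avron and Shin [9] replace it by the gradient of $v^\top\widehat p_n(A)v$, where $v$ is a random probe and $\widehat p_n$ is a randomly truncated Chebyshev series of $f$. This estimator is unbiased, and its expected number of matrix-vector products does not depend on $d$.

Unbiasedness says nothing about the shape of an individual sample, and several standard arguments depend on that shape. The original analysis of SVRG [11] assumes convex samples, as does the stability analysis of SGD through non-expansive steps [10]. Fixing the probes and minimizing the sampled objective is guaranteed to be a convex problem when the samples are convex. However, $v^\top f(A)v$ is not convex even for $f(x)=x^4$, and the SVRG guarantee of [9] relies on the theory for sums of non-convex functions [1, 8]. It is natural to ask whether a different estimator could avoid this loss.

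**Contribution.** We answer this question for every analytic $f$. First, we show that cheap, nearly convex samples exist if and only if $f$ is operator convex (Theorem 4). The "if" direction is elementary. For every other $f$, we prove that $N$ products force negative curvature of order $d/N$, whatever the algorithm does with them. Averaging stochastic Chebyshev samples over orthogonal probes attains this order.

Second, we study the weaker requirement that each sampled gradient be a monotone map, which is what non-expansive steps need. Here it helps to use a stochastic gradient that is not the gradient of anything. For example, both

$$\tfrac13\left(A^2vv^\top+Avv^\top A+vv^\top A^2\right)\qquad\text{and}\qquad A^2vv^\top-Avv^\top A+vv^\top A^2$$

are unbiased for $A^2$, the gradient of $\frac13\operatorname{tr}A^3$. The first is the gradient of $\frac13v^\top A^3v$, and it is not monotone on positive definite matrices. The second is monotone there, since its derivative in a direction $E$, paired with $E$, equals $2v^\top EAEv$. We determine exactly when such a repair is possible (Theorem 5), and prove a Löwner-type theorem for the resulting class of functions (Theorem 3).

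To our knowledge, neither question has been studied. Work following [9] concerns the variance of random truncation [14] and the accuracy of Krylov gradients [15]. The closest lower bounds concern accuracy as well. Those of [6, 7] reduce adaptive algorithms to block Krylov methods, and the general bound in [7] requires $d\gtrsim N^6$. The bound of [5] is linear in $d$, for matrices whose condition number grows with $d$. In our setting a constant number of products already estimates $\Sigma_f/d$ to any constant accuracy, so a different argument is needed. We couple several executions of one algorithm, and the coupling remains valid for $N$ up to a constant fraction of $d$.

## 2 Preliminaries

Throughout, $f$ is real-analytic on an open interval $\mathcal I$, possibly unbounded, and $[a,b]\subset\mathcal I$. Let $\mathcal S_d[a,b]$ be the set of real symmetric $d\times d$ matrices with spectrum in $[a,b]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Positive constants $c,C$ may depend on $f,a,b$ and the kernel in use, but never on $d$ or $N$.

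### 2.1 Estimators and their defects

An *estimator* draws a seed $\omega$ and then runs a deterministic measurable algorithm that sees $A\in\mathcal S_d[a,b]$ only through finitely many adaptively chosen products $Au$. A *gradient estimator* returns a symmetric matrix $G_\omega(A)$. A *first-order estimator* also returns a number $F_\omega(A)$. We say that the estimator has

- *cost* $N\ge1$ if the expected number of products is at most $N$;
- *scale* $L$ if $\mathbf E\|G_\omega(A)\|_{\rm nuc}^2\le L^2d^2$ and $\mathbf EF_\omega(A)^2\le L^2d^2$;
- *bias* $\delta$ if $\|\mathbf EG_\omega(A)-f'(A)\|_{\rm nuc}\le\delta d$ and $|\mathbf EF_\omega(A)-\Sigma_f(A)|\le\delta d$.

Each condition must hold for every $A$, and the conditions on $F_\omega$ apply only to first-order estimators. The exact gradient has constant scale. Some bound on the scale is necessary: otherwise one could read the whole matrix with probability $1/d$ and multiply the exact answer by $d$.

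A first-order estimator has *convexity defect* $\ell$ if there is a random variable $\ell_\omega\ge0$ with $\mathbf E\ell_\omega\le\ell$ such that, for all $A,B\in\mathcal S_d[a,b]$,

$$F_\omega(B)\ge F_\omega(A)+\langle G_\omega(A),B-A\rangle-\tfrac{\ell_\omega}2\|B-A\|_F^2.\tag{2}$$

The *monotonicity defect* of a gradient estimator is defined in the same way from

$$\langle G_\omega(A)-G_\omega(B),A-B\rangle\ge-\ell_\omega\|A-B\|_F^2.\tag{3}$$

Adding (2) to its copy with $A$ and $B$ exchanged gives (3).

### 2.2 Operator convex and operator monotone functions

A function $f$ is *operator convex* on an interval if $A\mapsto v^\top f(A)v$ is convex on matrices with spectrum in that interval, for every $v$ and in every dimension. A function $h$ is *operator monotone* if $A\preceq B$ implies $h(A)\preceq h(B)$ in every dimension. We use the following facts from [3, Chapter V].

By Löwner's theorem, $h$ is operator monotone if and only if it continues analytically to the upper half-plane with nonnegative imaginary part. On $(0,\infty)$ this is equivalent to

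$$h(s)=h_0+h_1s+\int_{[0,\infty)}\Big(\frac1{1+t}-\frac1{s+t}\Big)\,d\nu(t),\tag{4}$$

where $h_1\ge0$ and $\nu$ is a positive measure with $\int(1+t)^{-2}d\nu<\infty$. If $f$ is operator convex, then the divided difference $f[y,z]=(f(y)-f(z))/(y-z)$ is operator monotone in each variable.

## 3 Convex and monotone stochastic gradients of spectral-sums

### 3.1 Stochastic gradients from kernels

**Unbiased stochastic gradients.** Take $M\le d$ mutually orthogonal random probes with $\|v_k\|^2=d$ and $\mathbf Ev_kv_k^\top=I$, and let $Z=\frac1M\sum_kv_kv_k^\top$. For a symmetric kernel $K(y,z)$ and a matrix $A=\sum_i\lambda_iu_iu_i^\top$, define

$$G_K(A)=\sum_{i,j}K(\lambda_i,\lambda_j)\,u_iu_i^\top Z\,u_ju_j^\top.$$

This is a bivariate matrix function in the sense of [12]. Its mean is $f'(A)$ whenever $K(x,x)=f'(x)$, so the off-diagonal values of $K$ are free. The choice $K=f[y,z]$ gives the gradient of $\operatorname{tr}(Zf(A))$.

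To obtain a finite computation we use the random truncation of [9], with a slower tail so that the error is small for every seed. Let $T_j$ be the Chebyshev polynomials rescaled to $[a,b]$. For $K=\sum c_{jl}T_j(y)T_l(z)$, put $|K|=\sum|c_{jl}|(1+j^2+l^2)$. If $K$ is analytic near $[a,b]^2$, its coefficients decay geometrically. Grouping the terms by $r=\max(j,l)$ gives

$$K=\sum_{r\ge0}K_r,\qquad |K_r|\le C\rho^{-r}$$

for some $\rho>1$, where $K_r$ has degree at most $r$ in each variable. For $K=f[y,z]$ with $f=\sum b_rT_r$, we take $K_r=b_rT_r[y,z]$ instead. A bound of the same form holds, since $|T_r[\cdot,\cdot]|$ grows polynomially in $r$.

Given an integer $n_0\ge0$, draw a degree $n$ independently of the probes and truncate as follows:

$$\Pr(n\ge r)=\bar q_r:=\min\{1,\rho^{-(r-n_0)/2}\},\qquad\widehat K=\sum_{r\le n}K_r/\bar q_r.\tag{5}$$

**Lemma 1.** *Let $K$ be symmetric and analytic near $[a,b]^2$, with $K(x,x)=f'(x)$. Then $G_{\widehat K}$ is an unbiased gradient estimator with cost $M(n_0+C)$ and scale $C$. For every seed, $G_{\widehat K}$ is $Cd/M$-Lipschitz and $G_{\widehat K}-G_K$ is $C\rho^{-n_0}d/M$-Lipschitz in the Frobenius norm.*

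*For $K=f[y,z]$, the map $G_{\widehat K}$ is the gradient of $F=\operatorname{tr}(Z\widehat p_n(A))$, where $\widehat p_n=\sum_{r\le n}b_rT_r/\bar q_r$. This pair is an unbiased first-order estimator with the same bounds on cost and scale.*

The proof is given in the supplementary material, as are the proofs of the other results in this section. Taking $n_0=0$ and $M=\lfloor N/C\rfloor$ shows that **both defects can be made $O(d/N)$ for every $f$**, whenever $C\le N\le d$.

**Monotone stochastic gradients.** Call a real symmetric kernel $K$ on a subset of $\mathcal I$ *admissible* if

$$\sum_{j,l}w_jw_l\,(y_j+y_l-2x)\,K(y_j,y_l)\ge0\tag{6}$$

for all $x\in\mathcal I$, all finite lists of points $y_j$ of the subset, and all real $w_j$ with $\sum_jw_j=0$.

**Lemma 2.** *If $K$ is analytic on $\mathcal I^2$ and admissible, then $G_K$ is monotone on $\mathcal S_d[a,b]$ for every choice of probes.*

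Let $\mathcal M(\mathcal I)$ be the class of continuous $\varphi:\mathcal I\to\mathbb R$ such that every finite subset of $\mathcal I$ carries an admissible kernel with $K(y,y)=\varphi(y)$. For each finite set, this is a semidefinite feasibility problem. The next theorem shows that feasibility forces analytic continuation, as in Löwner's theorem, but to a vertical strip.

**Theorem 3.** *Let $\Omega=\mathcal I+i\mathbb R$.*

*(a) $\varphi\in\mathcal M(\mathcal I)$ if and only if $\varphi\in\mathcal M((a,b))$ for every $[a,b]\subset\mathcal I$.*

*(b) Every $\varphi\in\mathcal M(\mathcal I)$ is the diagonal of an admissible kernel on $\mathcal I$ that extends holomorphically to $\Omega^2$. The resulting extension of $\varphi$ satisfies $\operatorname{Im}\zeta\cdot\operatorname{Im}\varphi(\zeta)\ge0$ on $\Omega$.*

*(c) $\varphi\in\mathcal M((0,\infty))$ if and only if $\varphi(\sqrt x)$ is operator monotone on $(0,\infty)$. In that case an admissible kernel is*

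$$K(y,z)=\frac{y\varphi(y)+z\varphi(z)}{y+z}.\tag{7}$$

For the kernel (7) with $\varphi=f'$, the matrix $G=G_K(A)$ solves the Lyapunov equation

$$AG+GA=Af'(A)Z+ZAf'(A).$$

Such divided sums are known as Kwong, or anti-Löwner, kernels [13]. Audenaert [2] characterized the positive semidefinite ones, and the sufficiency in (c) uses the same rank-two identity as his paper. Necessity does not follow from his result, since the off-diagonal values in (6) are arbitrary.

### 3.2 Main result: the least possible defects

**Theorem 4 (convexity).**

*(i) If $f$ is operator convex on $\mathcal I$, then for all $d$ and all $N\ge C$ there is an unbiased first-order estimator with cost $N$ and scale $C$ that satisfies (2) with $\ell_\omega\le Cde^{-cN}$ for every seed.*

*(ii) If $f$ is not operator convex on $(a,b)$, then for every $L$ there is $c>0$ such that every first-order estimator with cost $N$, scale $L$, bias $c$ and convexity defect $\ell$ satisfies*

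$$(1+\ell)N\ge cd.$$

**Theorem 5 (monotonicity).**

*(i) If $f'\in\mathcal M(\mathcal I)$, then for all $d$ and all $N\ge C$ there is an unbiased gradient estimator with cost $N$ and scale $C$ that satisfies (3) with $\ell_\omega\le Cde^{-cN}$ for every seed.*

*(ii) If $f'\notin\mathcal M((a,b))$, then for every $L$ there is $c>0$ such that every gradient estimator with cost $N$, scale $L$, bias $c$ and monotonicity defect $\ell$ satisfies*

$$(1+\ell)N\ge cd.$$

The alternatives are exhaustive: if the hypothesis of (i) fails, then that of (ii) holds for some $[a,b]\subset\mathcal I$. In case (ii), Lemma 1 shows that the least defect is $\Theta(d/N)$ for $C\le N\le cd/2$ and any fixed $L\ge C$. A small constant bias is allowed, so giving up unbiasedness does not help.

To prove the lower bounds, we run the estimator with one seed on two or three correlated random matrices. Each matrix is independent of the seed, so the bias bound applies to it. We then change each matrix in directions that its own run has not examined, which leaves the outputs unchanged. The changed matrices are close to the images of fixed small matrices under a single affine map. Inequalities (2) and (3) therefore become inequalities about those small matrices.

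## 4 Consequences for stochastic gradient descent

On positive definite matrices, the estimator of Theorem 5(i) can be implemented as follows. It uses the same Chebyshev vectors as [9] and differs only in how it combines them.

> **Algorithm 1.** Nearly monotone stochastic gradient of $\Sigma_f$
>
> 1. **Input:** $A$, $n_0$, and the Chebyshev coefficients $c_{jl}$ of (7) with $\varphi=f'$.
> 2. Draw a Rademacher vector $v$, and a degree $n$ from (5).
> 3. Compute $w_j=T_j(A)v$ for $j\le n$ by the three-term recurrence.
> 4. Return $\sum_{j,l\le n}c_{jl}\,w_jw_l^\top/\bar q_{\max(j,l)}$ in factored form.

A strongly convex term $g$ in (1) absorbs a small defect. The theorems then give an exponential gap in the cost of exact convexity and exact non-expansiveness.

**Corollary 6.** *Let $g(A)=\frac\alpha2\|A\|_F^2$ with $0<\alpha\le1$. Consider unbiased estimators of fixed scale $L\ge C$.*

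*(a) Making $F_\omega+g$ convex for every seed, with subgradient $G_\omega(A)+\alpha A$, costs $O(\log(2d/\alpha))$ if $f$ is operator convex on $\mathcal I$. It costs $\Omega(d)$ if $f$ is not operator convex on $(a,b)$.*

*(b) Making $A\mapsto A-\eta(G_\omega(A)+\alpha A)$ non-expansive in $\|\cdot\|_F$ for every seed, at some step-size $\eta>0$, costs $O(\log(2d/\alpha))$ if $f'\in\mathcal M(\mathcal I)$. It costs $\Omega(d)$ if $f'\notin\mathcal M((a,b))$.*

**Proof.** For the upper bounds, choose $N$ so that $Cde^{-cN}\le\alpha/2$. This gives (a). The map $G_\omega(A)+\alpha A$ is then $\alpha/2$-strongly monotone, and by Lemma 1 it is $\beta$-Lipschitz with $\beta=O(d)$. A step with $\eta\le\alpha/\beta^2$ multiplies squared distances by at most $1-\eta\alpha+\eta^2\beta^2\le1$.

Conversely, the property in (a) implies (2) with $\ell_\omega=\alpha$, and the property in (b) implies (3) with $\ell_\omega=\alpha$. ∎

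These lower bounds concern individual samples. They do not restrict convergence proofs that, like those of [9], use only the convexity of the mean.

## 5 Applications

### 5.1 Log-determinant, entropy and Schatten norms

Consider the convex functions $f(x)=x^p/(p(p-1))$ on $(0,\infty)$, with $-\log x$ at $p=0$ and $x\log x$ at $p=1$. On **every** interval $[a,b]\subset(0,\infty)$, however short, the least defects for $C\le N\le cd$ are as follows.

| Exponent | Convexity defect | Monotonicity defect |
|---|---|---|
| $-1\le p\le2$ | $O(de^{-cN})$ | $O(de^{-cN})$ |
| $2<p\le3$ | $\Theta(d/N)$ | $O(de^{-cN})$ |
| $p<-1$ or $p>3$ | $\Theta(d/N)$ | $\Theta(d/N)$ |

To check this, write $\phi=\arg\zeta$. Then

$$\operatorname{Im}f'(\zeta)=|\zeta|^{p-1}\frac{\sin((p-1)\phi)}{p-1},$$

with the value $\phi$ at $p=1$. On the upper half-strip over $(a,b)$, the angle $\phi$ takes all values in $(0,\pi/2)$. The imaginary part stays nonnegative exactly when $|p-1|\le2$. Theorems 3 and 5 and Löwner's theorem give the last column, and hence also the last row.

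Operator convexity for $-1\le p\le2$ is classical [3]. For $p>2$ it fails on every interval, because $f[y,\cdot]$ grows faster than linearly along vertical lines, which no operator monotone function does. The exponents $2$ and $3$ also appear in the work of Bhatia and Sano [4] on a different property, the conditional definiteness of the Löwner matrices of $x^p$.

### 5.2 Smoothed nuclear norm and matrix exponential

The matrix completion objective of [9] contains the convex term $\operatorname{tr}(\theta\theta^\top+\varepsilon I)^{1/2}$. For symmetric $\theta$, this is $\Sigma_f(\theta)$ with $f(x)=\sqrt{x^2+\varepsilon}$. The function $(f')^2$ has a pole at $i\sqrt\varepsilon$, so Theorem 3(b) gives $f'\notin\mathcal M((-b,b))$ for every $b>0$. Both least defects are therefore $\Theta(d/N)$. The lower bounds extend to estimators on all square matrices with $\|\theta\|\le b$, even with products by $\theta^\top$: restrict the input to symmetric matrices and symmetrize the output.

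Both least defects are also $\Theta(d/N)$ for $\operatorname{tr}e^A$ on every interval, since $\operatorname{Im}e^{x+3\pi i/2}<0$.

## 6 Conclusion

We determined which analytic spectral-sums have cheap, nearly convex samples and which have cheap, nearly monotone stochastic gradients. For all others, we found the least defect up to a constant factor. The constants in our lower bounds are not explicit, and we have not determined the best decay rate in the favorable cases. On bounded intervals our criterion for monotonicity is the semidefinite one, and we leave open whether the strip condition of Theorem 3(b) is also sufficient there.

---

# Supplementary material

## A Proof of theorems

### A.1 Proof of Theorem 3: the class $\mathcal M$

**Part (a).** One direction follows by restriction. For the other, fix finitely many nodes in $(a,b)$. Taking $w=e_j-e_l$ in (6) gives

$$(y_j+y_l-2x)K(y_j,y_l)\le(y_j-x)\varphi(y_j)+(y_l-x)\varphi(y_l).$$

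At $x=a$ this bounds $K(y_j,y_l)$ from above, and at $x=b$ from below. The feasible kernels on these nodes thus form a nonempty compact set. These sets decrease as $(a,b)$ increases to $\mathcal I$, so their intersection is nonempty.

**Part (b).** Choose distinct points $y_1,y_2,\dots$ dense in $\mathcal I$. Choose compact intervals $\mathcal I_k$ increasing to $\mathcal I$, with $y_1,\dots,y_k$ in the interior of $\mathcal I_k$. We extend the kernel on $k$ nodes by barycentric rational interpolation, and then let $k\to\infty$.

*Step 1: a strictly admissible matrix.* Let $D=\operatorname{diag}(y_1,\dots,y_k)$. For a symmetric $k\times k$ matrix $P$, put

$$q_x(w)=w^\top P(D-xI)w.$$

Admissibility of $P$ means that $q_x\ge0$ on $\mathbf1^\perp$ for all $x\in\mathcal I$. Start from an admissible $P$ with diagonal $\varphi(y_j)$.

For $t<\min\mathcal I_k$, the matrix with entries $-1/((y_j-t)(y_l-t))$ has

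$$q_x(w)=(x-t)\Big(\sum_j\frac{w_j}{y_j-t}\Big)^2\qquad(w\perp\mathbf1).$$

Add to $P$ a small multiple of the sum of $k$ such matrices with distinct $t$. Cauchy matrices are invertible, so $q_x$ becomes positive definite on $\mathbf1^\perp$ for every $x\in\mathcal I_k$. This condition is open. After a generic small perturbation, we may also assume that $P$ is invertible, that $\xi=P^{-1}\mathbf1$ has no zero entry, and that $|P_{jj}-\varphi(y_j)|\le1/k$.

*Step 2: interpolation.* Define

$$u(\zeta)=\frac{(D-\zeta I)^{-1}\xi}{\mathbf1^\top(D-\zeta I)^{-1}\xi},\qquad K^{(k)}(y,z)=u(y)^\top Pu(z),\qquad\varphi_k(\zeta)=K^{(k)}(\zeta,\zeta).$$

The singularities at the nodes are removable, with $u(y_j)=e_j$. Suppose that the denominator vanishes at another point $\zeta$ with $x=\operatorname{Re}\zeta\in\mathcal I_k$. Then $w=(D-\zeta I)^{-1}\xi$ is nonzero and has zero sum, so

$$\bar w^\top P(D-\zeta I)w=\bar w^\top\mathbf1=0.$$

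The real part of the left side is $q_x(\operatorname{Re}w)+q_x(\operatorname{Im}w)>0$, a contradiction. Hence $u$ is holomorphic on the strip over $\mathcal I_k$.

We have $\mathbf1^\top u(\zeta)=1$, and $P(D-\zeta I)u(\zeta)$ is a multiple of $\mathbf1$. For points $z_j$ of the strip and coefficients with $\sum t_j=0$, it follows that

$$\sum_{j,l}t_jt_l(z_j+z_l-2x)K^{(k)}(z_j,z_l)=2q_x\Big(\sum_jt_ju(z_j)\Big).\tag{8}$$

Here $q_x$ is extended to complex vectors without conjugation. For real points and coefficients, (8) shows that $K^{(k)}$ satisfies (6) on $\mathcal I_k$. For the points $\zeta,\bar\zeta$, the coefficients $1,-1$, and $x=\operatorname{Re}\zeta$, it gives

$$\operatorname{Im}\zeta\cdot\operatorname{Im}\varphi_k(\zeta)=2q_{\operatorname{Re}\zeta}(\operatorname{Im}u(\zeta))\ge0.\tag{9}$$

*Step 3: compactness.* In this step, "locally bounded" means bounded on each compact set, uniformly over all large $k$.

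By (9), $\varphi_k$ is nondecreasing on $\mathcal I_k$. By the open mapping theorem, it is either constant or non-real off the real axis. Fix two nodes $y<y'$. On the strip between them, all real values of $\varphi_k$ therefore lie in $[\varphi(y)-1,\varphi(y')+1]$. Montel's theorem on omitted values shows that the family is normal there. It is bounded at real points, so it is locally bounded. Since $y,y'$ are arbitrary, $(\varphi_k)$ is locally bounded on $\Omega$.

For real $w\perp\mathbf1$, the function $x\mapsto q_x(w)$ is affine and nonnegative on $\mathcal I_k$. The Euclidean norms $\sqrt{q_x}$, for $x$ in a fixed compact subset of $\mathcal I$, are thus equivalent with constants independent of large $k$. By (9), $\operatorname{Im}u$ is locally bounded in these norms. The formula

$$u'(\zeta)=\frac i{\pi r}\int_0^{2\pi}\operatorname{Im}u(\zeta+re^{i\phi})\,e^{-i\phi}\,d\phi$$

shows that the real and imaginary parts of $u'$ are locally bounded too. Hence $q_x(u(y)-u(z))$ is locally bounded on $\Omega^2$ for each fixed $x$. For two fixed points $x\ne x'$,

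$$(q_x-q_{x'})(u(y)-u(z))=(x'-x)\big(\varphi_k(y)+\varphi_k(z)-2K^{(k)}(y,z)\big).$$

So $(K^{(k)})$ is locally bounded on $\Omega^2$, and a subsequence converges locally uniformly to a holomorphic kernel $K$. It is admissible by (8). Its diagonal equals $\varphi$ at every node, and thus on $\mathcal I$ by continuity. The inequality in (9) passes to the limit.

**Part (c).** Let $\varphi\in\mathcal M((0,\infty))$. By (b), $\varphi$ has nonnegative imaginary part on the first quadrant. The square root maps the upper half-plane onto that quadrant, so $\varphi(\sqrt x)$ is operator monotone by Löwner's theorem.

Conversely, let $\varphi(x)=h(x^2)$ with $h$ as in (4). For the kernel (7), the product $(y+z)K(y,z)$ is a function of $y$ plus a function of $z$, so it contributes zero to (6). Since $x>0$, it remains to show that $-K$ is positive semidefinite on vectors with zero sum. For $\varphi(x)=1$, $x^2$ and $-1/(x^2+t)$, the kernel $-K$ is respectively

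$$-1,\qquad yz-y^2-z^2,\qquad\frac{yz+t}{(y^2+t)(z^2+t)}.$$

On vectors with zero sum, the first form vanishes and the other two are nonnegative. Integrating as in (4) completes the proof. ∎

### A.2 Coupled runs of an estimator

This construction serves both lower bounds. Suppose that part (ii) of Theorem 4 or 5 fails for some $L$. Then there is a sequence of estimators of scale $L$, with bias tending to zero, along which $\epsilon:=(1+\ell)N/d\to0$. Put $\tau=\lceil N/\sqrt\epsilon\rceil$ and $\sigma=\sqrt{\tau/d}$. Then

$$N/\tau\to0,\qquad\sigma\to0,\qquad\ell\tau/d\to0.\tag{10}$$

All limits are taken along this sequence. For matrices, $O_P$ and $o_P$ denote bounds in probability on the spectral norm.

Fix a unit vector $e\in\mathbb R^m$ and two or three symmetric $m\times m$ matrices $B_i$ with spectra in $(a,b)$. Let $\mu_i$ be the spectral measure of $B_i$ at $e$. Let $R_i$ hold the orthonormal Lanczos basis of $B_i$ started from $e$. Thus $B_iR_i=R_iJ_i$, where $J_i$ is the Jacobi matrix of $\mu_i$. Implied constants may depend on these fixed data.

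Complete $e_1=e$ to an orthonormal basis of $\mathbb R^m$. Let $\Gamma(e_1)=I_d$, and let $\Gamma(e_2),\dots,\Gamma(e_m)$ be $d\times d$ matrices with independent $\mathcal N(0,1/d)$ entries, independent of $\omega$. Extend $\Gamma$ linearly, and define

$$S:\mathbb R^m\otimes\mathbb R^d\to\mathbb R^d,\qquad S(r\otimes x)=\Gamma(r)x.$$

**Run $i$.** All runs share $\omega$ and $\Gamma$. We omit the index $i$ while describing one run. Write $\mu=\sum_{j=1}^k\pi_j\delta_{y_j}$ with distinct $y_j$ and positive $\pi_j$. Let $J(\pi')$ be the Jacobi matrix with the same nodes and weights $\pi'$. Choose integers $d_j=\pi_jd+O(1)$ with sum $d$.

Start with $W_0=\{0\}$. For $t=1,\dots,\tau$, do the following.

1. Choose a unit vector $x_t\perp W_{t-1}$ such that the estimator's $t$-th query lies in $W_{t-1}+\mathbb Rx_t$. Use a fixed measurable rule, which also chooses $x_t$ if the estimator has halted.
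2. Orthonormalize the $k$ columns of $S(R\otimes x_t)$ against $W_{t-1}$ and each other by Gram–Schmidt. Call the result $Y_t$. Its first column is $x_t$.
3. Independently draw weights $\pi^{(t)}$ from the Dirichlet law with parameters $(d_j-t+1)/2$.
4. Declare $AY_t=Y_tJ(\pi^{(t)})$, put $W_t=W_{t-1}\oplus\operatorname{ran}Y_t$, and answer the query.

Finally, on $W_\tau^\perp$ let $A$ have eigenvalues $y_j$ with multiplicities $d_j-\tau$ and a fresh uniformly random eigenbasis. This defines $A_i$.

Let $\mathcal F_i$ be the $\sigma$-field generated by $\omega$ and the $\tau$ rounds of run $i$. Put $x_0=(a+b)/2$ and

$$\operatorname{pt}_i(H)=\sum_{t=1}^\tau Y_{i,t}^\top HY_{i,t}.$$

This is a partial trace of a compression, so $\|\operatorname{pt}_i(H)\|_{\rm nuc}\le\|H\|_{\rm nuc}$.

**Lemma 7.** *(a) Each $A_i$ is independent of $\omega$ and has eigenvalues $y_j$ with multiplicities $d_j$. The joint law of $\omega$ and run $i$ depends on $(B_i,e)$ only through $\mu_i$.*

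*(b) There are a random linear map $\Psi$, common to all runs, and symmetric matrices $\widehat A_i$ such that*

$$\widehat A_i=x_0I+\Psi(B_i-x_0I)+o_P(1),\qquad\operatorname{rank}(\widehat A_i-x_0I)=O(\tau).$$

*Each $\widehat A_i$ agrees with $A_i$ on $W_{i,\tau}$ and lies in $\mathcal S_d[a,b]$ with probability tending to one.*

*(c) Let $H$ be symmetric and $\mathcal F_i$-measurable, with $\|H\|_{\rm nuc}\le1$. For a fixed symmetric $\Delta$ with $e^\top\Delta e=0$ and a fixed polynomial $p$ with $\int p\,d\mu_i=0$,*

$$\langle H,\Psi(\Delta)\rangle=\langle\operatorname{pt}_i(H),R_i^\top\Delta R_i\rangle+o_P(1),\tag{11}$$

$$\langle H,\mathbf E[p(A_i)\mid\mathcal F_i]\rangle=\langle\operatorname{pt}_i(H),p(J_i)\rangle+o_P(1).\tag{12}$$

The proof is in Section B.3. In each application of the lemma, let $\mathcal G$ be the event that

- every run halts within $\tau$ products;
- every $\widehat A_i$ lies in $\mathcal S_d[a,b]$;
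- the finitely many $o_P(1)$ terms in use are below a deterministic sequence tending to zero.

If that sequence decreases slowly enough, then $\Pr(\mathcal G)\to1$ by Lemma 7, Markov's inequality and (10). On $\mathcal G$, the estimator returns the same output on $\widehat A_i$ as on $A_i$, and $\|\widehat A_i-\widehat A_{i'}\|_F^2=O(\tau)$. The scale bound and Cauchy–Schwarz give

$$\mathbf E\big[|F_\omega(A_i)|\,\mathbf1_{\mathcal G^c}\big]=o(d),\qquad\mathbf E\big[\|G_\omega(A_i)\|_{\rm nuc}\mathbf1_{\mathcal G^c}\big]=o(d).\tag{13}$$

### A.3 Proof of Theorem 4: convexity

**Part (i).** Apply Lemma 1 with $K=f[y,z]$, $M=1$ and $n_0=\lfloor N-C\rfloor$. The function $v^\top f(A)v$ is convex. The sample $F_\omega$ differs from it by a function whose gradient is $Cd\rho^{-n_0}$-Lipschitz. This gives (2).

**Part (ii).** Since $f$ is continuous and not operator convex on $(a,b)$, there are $B_1,B_2$ with spectra in $(a,b)$ and a unit vector $e$ such that, for $B_3=(B_1+B_2)/2$,

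$$\kappa:=e^\top\big(f(B_1)+f(B_2)-2f(B_3)\big)e<0.$$

Suppose the claim fails, and apply Section A.2 to these three matrices. On $\mathcal G$, adding (2) for the pairs $(\widehat A_3,\widehat A_1)$ and $(\widehat A_3,\widehat A_2)$ gives

$$F_\omega(A_1)+F_\omega(A_2)-2F_\omega(A_3)\ge-\|G_\omega(A_3)\|_{\rm nuc}\,\|\widehat A_1+\widehat A_2-2\widehat A_3\|-O(\ell_\omega\tau).$$

Since $\Psi$ is linear, the spectral norm on the right is $o(1)$ on $\mathcal G$. Multiply by $\mathbf1_{\mathcal G}/d$ and take expectations. The right side tends to zero by (10). By Lemma 7(a) and the vanishing bias, $\mathbf EF_\omega(A_i)/d\to\int f\,d\mu_i=e^\top f(B_i)e$. Together with (13), this shows that the left side tends to $\kappa<0$, a contradiction. ∎

### A.4 Proof of Theorem 5: monotonicity

**Part (i).** Take the kernel $K$ of Theorem 3(b) for $\varphi=f'$. By Lemma 2, $G_K$ is monotone. Lemma 1 with $M=1$ and $n_0=\lfloor N-C\rfloor$ gives the claim.

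**Part (ii).** Suppose the claim fails. Fix distinct $y_1,\dots,y_k\in(a,b)$. We construct an admissible kernel on these nodes with diagonal $f'$. Since the nodes are arbitrary, this contradicts $f'\notin\mathcal M((a,b))$.

Let $\mu$ be the uniform measure on the nodes, $J$ its Jacobi matrix, and $e$ the first coordinate vector. For a run with $\mu_i=\mu$, let $G_i=G_\omega(A_i)$ if the estimator halts within $\tau$ products, and $G_i=0$ otherwise. This matrix is $\mathcal F_i$-measurable. By Lemma 7(a), the $k\times k$ matrix $\mathbf E\operatorname{pt}_i(G_i)/d$ is the same for every such run. Its nuclear norm is at most $L$, so we may pass to a subsequence along which it converges to a symmetric matrix $\overline G$.

*The diagonal.* Let $p$ be a polynomial with $\int p\,d\mu=0$. The vanishing bias and (13) give

$$\tfrac1d\mathbf E\langle G_i,p(A_i)\rangle\to\int f'p\,d\mu.$$

Conditioning on $\mathcal F_i$ and applying (12) to $G_i/\|G_i\|_{\rm nuc}$ (read as $0$ when $G_i=0$) shows that the same limit equals $\langle\overline G,p(J)\rangle$.

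Use an eigenbasis in which $J=\operatorname{diag}(y_j)$ and $e=\mathbf1/\sqrt k$. The equality of the two limits says that $f'(y_j)-k\overline G_{jj}$ is a constant $\gamma$, independent of $j$. Hence the matrix $k\overline G+\gamma\mathbf1\mathbf1^\top$ has diagonal $f'(y_j)$. It is admissible provided that

$$w^\top\overline G(J-xI)w\ge0\qquad\text{for all unit }w\perp e\text{ and all }x\in(a,b).\tag{14}$$

*The inequality.* Fix such $w$ and $x$, and let $0<s<1$. Put $B_1=J\oplus(x)$, acting on $\mathbb R^{k+1}$. Let $O$ be a rotation with cosine $1-s$ in the plane spanned by $w$ and the last coordinate vector. Put $B_2=OB_1O^\top$ and $\Delta=B_1-B_2$. Since $Oe=e$, we have $\mu_1=\mu_2=\mu$ and $e^\top\Delta e=0$.

In the Jacobi coordinates, $R_1$ is the inclusion of $\mathbb R^k$ and $R_2=OR_1$. Moreover,

$$B_1-xI=R_1(J-xI)R_1^\top,\qquad R_1^\top OR_1=I-sww^\top.$$

It follows that

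$$R_1^\top\Delta R_1=-R_2^\top\Delta R_2=D_s:=(J-xI)-(I-sww^\top)(J-xI)(I-sww^\top).$$

Apply Section A.2 to $B_1$ and $B_2$. On $\mathcal G$, inequality (3) reads

$$\langle G_1-G_2,\widehat A_1-\widehat A_2\rangle\ge-O(\ell_\omega\tau),$$

and $\widehat A_1-\widehat A_2=\Psi(\Delta)+o(1)$. Applying (11) to each run turns this into

$$\langle\operatorname{pt}_1(G_1)+\operatorname{pt}_2(G_2),D_s\rangle\ge-O(\ell_\omega\tau)-o(1)\big(\|G_1\|_{\rm nuc}+\|G_2\|_{\rm nuc}\big).$$

Multiply by $\mathbf1_{\mathcal G}/d$ and take expectations. By (10) and (13), the limit is $2\langle\overline G,D_s\rangle\ge0$. Finally,

$$\langle\overline G,D_s\rangle=2s\,w^\top\overline G(J-xI)w+O(s^2),$$

and $\overline G$ does not depend on $s$. Letting $s\to0$ proves (14). ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

For any kernel $K'=\sum c_{jl}T_j(y)T_l(z)$ with $|K'|<\infty$,

$$G_{K'}(A)=\sum c_{jl}T_j(A)ZT_l(A).$$

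We have $\|Z\|_{\rm nuc}=d$, $\|Z\|=d/M$ and $\|T_j(A)\|\le1$. The supplement of [9] proves that $\|T_j(A)-T_j(B)\|_F\le\frac{2j^2}{b-a}\|A-B\|_F$ on $\mathcal S_d[a,b]$. Hence

$$\|G_{K'}(A)\|_{\rm nuc}\le d|K'|,\qquad\|G_{K'}(A)-G_{K'}(B)\|_F\le\frac{2d|K'|}{(b-a)M}\|A-B\|_F.$$

For every value of $n$,

$$|\widehat K-K|\le\sum_{r>n_0}|K_r|/\bar q_r\le C\rho^{-n_0}.$$

These estimates give the scale and Lipschitz bounds. They also justify taking expectations term by term, so $\mathbf E\widehat K=K$. Together with $\mathbf EZ=I$, this gives unbiasedness.

Computing $T_j(A)v_k$ for all $j\le n$ takes $Mn$ products, and $\mathbf En=n_0+1/(\sqrt\rho-1)$.

For a polynomial $p$, the gradient of $\operatorname{tr}(Zp(A))$ is $G_{p[\cdot,\cdot]}(A)$, as one checks on monomials. The claims about $F$ follow in the same way from $\sum_r|b_r|/\bar q_r\le C$. ∎

### B.2 Proof of Lemma 2

By linearity we may take $Z=vv^\top$. Work in an eigenbasis of $A$. For symmetric $E$,

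$$\langle DG_K(A)[E],E\rangle=\sum_i\sum_{j,l}H_{\lambda_i}(\lambda_j,\lambda_l)\,(E_{ij}v_j)(E_{il}v_l),\tag{15}$$

where

$$H_x(y,z)=\frac{K(y,z)-K(x,z)}{y-x}+\frac{K(y,z)-K(y,x)}{z-x}.$$

For $K=p(y)q(z)+q(y)p(z)$, this follows from the product rule and the formula $(Dp(A)[E])_{ij}=p[\lambda_i,\lambda_j]E_{ij}$. It extends to analytic $K$ by summing the Chebyshev series.

Put $\Lambda_x(y,z)=(y+z-2x)K(y,z)$. Direct expansion gives

$$(y-x)(z-x)H_x(y,z)=\Lambda_x(y,z)-\Lambda_x(x,z)-\Lambda_x(y,x)+\Lambda_x(x,x).$$

The right side is a positive semidefinite kernel. Indeed, given any coefficients at points $y_j$, append the point $x$ with the coefficient that makes their sum zero, and apply (6). Thus $H_x$ is positive semidefinite away from $x$, and everywhere by continuity. So (15) is nonnegative, and integrating along a segment proves monotonicity. ∎

### B.3 Proof of Lemma 7

We use two standard Gaussian estimates [16]. If $\Xi$ is a $p\times q$ matrix with independent $\mathcal N(0,1/d)$ entries, then $\mathbf E\|\Xi\|\le(\sqrt p+\sqrt q)/\sqrt d$. If also $p=d\ge q$, then $\mathbf E\|\Xi^\top\Xi-I\|\le C\sqrt{q/d}$. In particular, $\|S\|=O_P(1)$.

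We also use the conditioning principle common to matrix-vector lower bounds such as [5]. Suppose that orthonormal vectors are chosen one at a time, each as a function of the products of a Gaussian matrix with the earlier ones and of independent randomness. Then all these products are independent Gaussian vectors, independent of that randomness.

**Step 1: the law of one run.** Let $A$ have eigenvalues $y_j$ with multiplicities $d_j$ and a uniformly random eigenbasis. Fix a unit vector $x$. The spectral weights of $A$ at $x$ are Dirichlet with parameters $d_j/2$, and the Lanczos process from $x$ stops after $k$ vectors.

The law of $A$ is invariant under orthogonal maps fixing $x$. Hence the last $k-1$ Lanczos vectors form a uniform frame in $x^\perp$, independent of the weights. Invariance under maps fixing all $k$ vectors shows that, given the frame and the weights, the rest of $A$ has a uniform eigenbasis and multiplicities $d_j-1$.

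In round $t$ of a run, the last $k-1$ columns of $S(R\otimes x_t)$ are fresh independent Gaussian vectors. So each round samples from exactly these conditional laws, on $W_{t-1}^\perp$. By induction, given $\omega$, the matrix $A_i$ has a uniform eigenbasis and multiplicities $d_j$. The laws used depend only on $\mu_i$. This proves (a).

**Step 2: estimates within one run.** Let $X_i=[x_1,\dots,x_\tau]$. Let $Y_i$ collect the columns of all the frames $Y_{i,t}$, ordered as in $R_i\otimes X_i$. We claim that

$$Y_i=S(R_i\otimes X_i)+O_P(\sigma),\qquad\max_t\|J(\pi^{(t)})-J_i\|=o_P(1).\tag{16}$$

Gram–Schmidt gives $S(R_i\otimes X_i)=Y_i\Theta$, where $\Theta$ is triangular in the order of construction. Its columns for the vectors $x_t$ are columns of the identity. Each other column has independent $\mathcal N(0,1/d)$ entries above the diagonal, and a diagonal entry distributed as $\chi_{d-p}/\sqrt d$ for some $p<k\tau$. These laws do not depend on the past, so the columns are independent.

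By Jensen's inequality, the expected norm of the off-diagonal part is at most that of a full $k\tau\times k\tau$ Gaussian matrix, which is $O(\sigma)$. For the diagonal,

$$\big|\chi_{d-p}/\sqrt d-1\big|\le\frac{k\tau}d+\frac{|\chi_{d-p}^2-(d-p)|}d.$$

The last term has second moment at most $2/d$, so its maximum over the columns is $O_P(\sigma)$. This proves the first claim.

Each $\pi^{(t)}$ has mean $\pi+O(\tau/d)$ and variance $O(1/d)$. Summing the variances gives $\max_t\|\pi^{(t)}-\pi\|=O_P(\sigma)$. The second claim follows because $J(\cdot)$ is continuous at positive weights.

Averaging over the last step of the construction gives

$$\mathbf E[p(A_i)\mid\mathcal F_i]=\sum_tY_{i,t}\,p(J(\pi^{(t)}))\,Y_{i,t}^\top+\frac{\sum_j(d_j-\tau)p(y_j)}{d-k\tau}\,(I-Y_iY_i^\top).$$

The scalar fraction tends to $\int p\,d\mu_i=0$. Together with (16), this proves (12).

**Step 3: estimates across runs.** The runs do not interact, so we may carry them out in any order. Fix $i$ and carry out run $i$ first. Orthonormalize the vectors $x_t$ of all runs as they appear. When one lies in the span of the earlier columns, use an arbitrary new orthonormal vector in its place.

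This gives an adaptively chosen matrix $Q=[X_i,Q']$ with $2\tau$ or $3\tau$ orthonormal columns. Its range contains that of $X=[X_1,X_2,\dots]$. By the conditioning principle, the matrices $\Gamma(e_j)Q$ for $j\ge2$ have independent $\mathcal N(0,1/d)$ entries.

Run $i$ is determined by $\omega$, its weights, and the matrices $\Gamma(r)X_i$ for $r\in\operatorname{ran}R_i\cap e^\perp$. Therefore the Gaussian matrices

$$\Gamma(r)Q'\quad(r\perp e)\qquad\text{and}\qquad\Gamma(r)X_i\quad(r\perp\operatorname{ran}R_i)$$

are independent of $\mathcal F_i$. Call them *unseen*. For an unseen $\Xi$ and for $H$ as in (c),

$$\|X_i^\top\Xi\|=O_P(\sigma),\qquad\|H\Xi\|_{\rm nuc}=O_P(\sigma).\tag{17}$$

The first bound is the Gaussian norm estimate. The second follows from the eigendecomposition of $H$ and the triangle inequality, since $\mathbf E\|u^\top\Xi\|=O(\sigma)$ for every fixed unit vector $u$.

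We next show that, for fixed $r,r'\in\mathbb R^m$,

$$X^\top\Gamma(r)^\top\Gamma(r')X=(r^\top r')\,X^\top X+O_P(\sigma).\tag{18}$$

Note that $X=QQ^\top X$ and $\|X\|\le\sqrt3$. By bilinearity and transposition, three cases suffice.

- If $r=r'=e$, the identity is exact.
- If $r,r'\perp e$, apply the Gaussian Gram estimate to $[\Gamma(e_2)Q,\dots,\Gamma(e_m)Q]$.
- If $r=e$ and $r'\perp e$, it is enough to show that $X_i^\top\Gamma(r')Q=O_P(\sigma)$ for each $i$. Estimate (17) handles the block $Q'$. It also handles the block $X_i$ when $r'\perp\operatorname{ran}R_i$. In the remaining case $r'\in\operatorname{ran}R_i\cap e^\perp$. Then (16) places $\Gamma(r')X_i$ within $O_P(\sigma)$ of a matrix whose columns are combinations of the columns of $Y_i$ orthogonal to $X_i$.

**Step 4: the common linear map.** Vectors from different runs may be nearly dependent, so we discard the small singular values of $X$. Let $\Pi=UU^\top$, with $U^\top U=I$, be the spectral projector of $XX^\top$ for eigenvalues at least $\sqrt\sigma$. Then

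$$\|(I-\Pi)X\|\le\sigma^{1/4},\qquad U=X\Phi\quad\text{with}\quad\|\Phi\|\le\sigma^{-1/4}.$$

Put $V=S(I_m\otimes U)$. By (18), $V^\top V=I+O_P(\sqrt\sigma)$. Define

$$\Psi(B)=V(B\otimes I)V^\top=S(B\otimes\Pi)S^\top,\qquad\widetilde A_i=x_0I+\Psi(B_i-x_0I).$$

Since $\|B_i-x_0I\|<(b-a)/2$, the matrix $\widetilde A_i$ lies in $\mathcal S_d[a,b]$ with probability tending to one.

By (16) and $\Pi X_i=X_i+o(1)$, we have $Y_i=V(R_i\otimes U^\top X_i)+o_P(1)$. Using $B_iR_i=R_iJ_i$ and then (16) again,

$$(\widetilde A_i-x_0I)Y_i=Y_i\big((J_i-x_0I)\otimes I\big)+o_P(1)=(A_i-x_0I)Y_i+o_P(1).\tag{19}$$

The projector $P_i=Y_iY_i^\top$ onto $W_{i,\tau}$ commutes with $A_i$. Set

$$\widehat A_i=A_iP_i+(I-P_i)\widetilde A_i(I-P_i).$$

This matrix agrees with $A_i$ on $W_{i,\tau}$. It is the direct sum of a restriction of $A_i$ and a compression of $\widetilde A_i$, so it lies in $\mathcal S_d[a,b]$ whenever $\widetilde A_i$ does. The matrix $\widehat A_i-x_0I$ has rank at most $k\tau+3m\tau$. The symmetric matrix $\widehat A_i-\widetilde A_i$ has zero compression to $W_{i,\tau}^\perp$, and its product with $P_i$ is $o_P(1)$ by (19). Hence it is $o_P(1)$. This proves (b).

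**Step 5: proof of (11).** The range of $\Pi$ lies in that of $Q$, and $\Pi X_i=X_i+o(1)$. Hence

$$\Pi=X_iX_i^\top+Q'(Q'^\top\Pi Q')Q'^\top+o(1).$$

Substitute this into

$$\Psi(\Delta)=\sum_{j,l}\Delta_{jl}\,\Gamma(e_j)\Pi\,\Gamma(e_l)^\top.$$

Because $\Delta_{11}=e^\top\Delta e=0$, every term containing $Q'$ has the form $\Xi H'$ or its transpose, with $\Xi$ unseen and $\|H'\|=O_P(1)$. By (17), its inner product with $H$ is $o_P(1)$.

In the terms containing $X_iX_i^\top$, split $\Delta$ into blocks along $\operatorname{ran}R_i$ and its orthogonal complement. Every block involving the complement again has an unseen factor, and contributes $o_P(1)$. By (16), the remaining block gives

$$S(R_i\otimes X_i)\big(R_i^\top\Delta R_i\otimes I\big)\big(S(R_i\otimes X_i)\big)^\top=\sum_tY_{i,t}\,R_i^\top\Delta R_i\,Y_{i,t}^\top+o_P(1).$$

Taking the inner product with $H$ proves (11). ∎
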